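\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{The Dini threshold for reverse isoperimetric\\ inequalities for parallel sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nayar showed that for every convex body $K$ in $\R^d$ the $K$-surface area of $A+rK$ is at most $d/r$ times its volume. We determine how far this extends when $K$ depends on the point, that is, to parallel sets in Finsler metrics comparable to the Euclidean one. For $d\geq 2$, a concave modulus of continuity $\omega$ of the metric guarantees a reverse isoperimetric inequality if and only if $\int_0^1\omega(t)\,\dd t/t<\infty$.

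Whenever the integral diverges, we construct a conformally Euclidean metric with modulus $\omega$ in which a single ball has infinite perimeter and infinite Gaussian surface area. If $\omega(1)\leq1$, the shell of width $\e\leq 1$ around this ball has volume at least $c_d\,\e\exp(c\int_\e^1\omega(t)\,\dd t/t)$. We prove an upper bound of the same form for parallel sets of all compact sets, with no curvature assumptions on the unit balls of the metric.
\end{abstract}

\vspace{0.5cm}

\noindent 2020 \emph{Mathematics Subject Classification}: Primary 52A40; Secondary 28A75, 35F21.

\section{Introduction}

Let $B$ be the closed Euclidean unit ball in $\R^d$. We write $|E|$ for the volume of a set $E$ and $\|\cdot\|_K$ for the gauge of a convex body $K$. A \emph{modulus} is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. We put
\[
	I(a,b)=\int_a^b\frac{\omega(t)}{t}\,\dd t,
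\]
so that the Dini condition reads $I(0,1)<\infty$. An \emph{$(\omega,R)$-field} is a family of compact convex sets $K(x)$, not necessarily symmetric, such that
\[
	R^{-1}B\subset K(x)\subset RB, \qquad K(x)\subset\big(1+\omega(|x-y|)\big)K(y), \qquad x,y\in\R^d.
\]
Let $\rho(x,y)$ be the infimum of $\int\|g'(t)\|_{K(g(t))}\,\dd t$ over Lipschitz curves $g$ from $x$ to $y$. The parallel sets of a non-empty compact set $A$ and their upper surface area are
\[
	A_r=\Big\{x:\ \min_{a\in A}\rho(a,x)\leq r\Big\}, \qquad |\partial_K A_r|_+=\limsup_{\e\to0^+}\frac{|A_{r+\e}|-|A_r|}{\e}.
\]
Thus $A_r$ is the region reached by time $r$ when the velocities allowed at $x$ form the set $K(x)$. For a constant field it equals $A+rK$. With $\gamma_d$ the standard Gaussian measure, we also set $\gamma_d^+(\partial E)=\limsup_{\e\to0^+}\gamma_d((E+\e B)\setminus E)/\e$.

In \cite{N21} Nayar, sharpening a result of Jog \cite{J20}, proved that for a constant field
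\begin{equation}\label{eq:nayar}
	|\partial_K A_r|_+\leq\frac dr\,|A_r|.
\end{equation}
For $K=B$ he deduced a bound on $\gamma_d^+(\partial A_r)$ that is uniform in $A$. The constant in \eqref{eq:nayar} is optimal, and the shape of $K$ plays no role. What remains to be weakened is the assumption that $K$ is the same at every point.

For variable fields $r\mapsto|A_r|$ is still monotone, so $|\partial_K A_r|_+$ is finite for almost every $r$. Bounds valid for every $r$ have been studied in the theory of front propagation. When $K(x)=v(x)B$, perimeter estimates were obtained for Lipschitz $v$ by Barles, Cardaliaguet, Ley and Monteillet \cite{BCLM09}, and H\"older $v$ was treated by Cardaliaguet, Ley and Monteillet \cite{CLM11} and by Chen and Jiang \cite{CJ13}. These papers also allow the speed to depend on time, which we do not. Cannarsa and Cardaliaguet \cite{CC12} considered H\"older fields $K(x)$ satisfying curvature bounds. In all of these works the front is controlled through interior cones or Lipschitz graphs. As far as we know, the exact amount of regularity needed has not been identified.

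Our main result is the following example.

\begin{thm}\label{thm:1}
Let $d\geq2$ and let $\omega$ be a modulus with $\omega(1)\leq1$. There is an $(\omega,2)$-field of the form $K(x)=v(x)B$ such that for $A=\{0\}$ and all $0<\e\leq1$,
\[
	\frac{|A_{1+\e}|-|A_1|}{\e}\geq c_d\,e^{cI(\e,1)}.
\]
Here $c>0$ is universal and $c_d>0$ depends only on $d$. If $I(0,1)=\infty$, then the ball $A_1$ is not a set of finite perimeter, and $\gamma_d^+(\partial A_1)=\infty$.
\end{thm}

Apart from the values of the constants, no field and no set can do worse.

\begin{thm}\label{thm:2}
There is $C=C(d,R)$ such that for every modulus $\omega$, every $(\omega,R)$-field, every non-empty compact set $A$ and all $0<\e\leq r$,
\begin{equation}\label{eq:upper}
	\frac{|A_{r+\e}|-|A_r|}{\e}\leq\frac Cr\,e^{CI(\e,r)}\,|A_r|.
\end{equation}
Moreover, if $I=I(0,r)$ is finite, then
\begin{equation}\label{eq:sharp}
	|\partial_K A_r|_+\leq\frac dr\,e^{C(I+\sqrt I)}\,|A_r|.
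\end{equation}
\end{thm}

For $\omega\equiv0$, inequality \eqref{eq:sharp} is \eqref{eq:nayar} with its optimal constant. The two theorems together locate the threshold.

\begin{cor}\label{cor:3}
Let $d\geq2$, $R\geq2$ and let $\omega$ be a modulus. As the field ranges over all $(\omega,R)$-fields and $A$ over all non-empty compact sets, the following are equivalent:
\begin{itemize}
\item[(a)] $I(0,1)<\infty$;
\item[(b)] the ratios $|\partial_K A_1|_+/|A_1|$ are bounded;
\item[(c)] the numbers $\gamma_d^+(\partial A_1)$ are bounded;
\item[(d)] all the sets $A_1$ have finite perimeter.
\end{itemize}
\end{cor}

For instance, a modulus equal to $(\log\frac1t)^{-\alpha}$ near zero is sufficient exactly when $\alpha>1$. The theorems also describe small uniform perturbations. For $\theta,\e\in(0,1]$, the choice $\omega(t)=\theta\min(1,t/\e)$ gives a metric within a factor $1+\theta$ of the Euclidean one with $|A_{1+\e}\setminus A_1|\geq c_d\,\e^{1-c\theta}$. No modulus $\omega\leq\theta$ can give more than $C\e^{1-C\theta}|A_1|$.

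The sphere in Theorem \ref{thm:1} is produced by repeated corrugation, in the spirit of Nash \cite{N54} and Kuiper \cite{K55}. It is a familiar fact that wiggles of slopes $a_k$ make a curve infinitely long when $\sum a_k^2=\infty$; compare Jones \cite{J90}. The point here is that a wiggle of slope $a_k$ can be put into a metric sphere by changing the speed by only $O(a_k^2)$. Theorem \ref{thm:2} uses no regularity of geodesics or of the front. It rests on the star-shapedness of nearest-point cells, an idea going back to Kneser \cite{K51} and Stach\'o \cite{S76}, whose work also underlies \eqref{eq:nayar} by way of \cite{FM14}.

\section{Proofs}

Throughout we use that $\omega(t)/t$ is non-increasing, so that $\omega(Lt)\leq L\omega(t)$ for $L\geq1$.

We start with the example, which is built in the plane $\R^2=\mathbb C$ and then rotated. Let $g$ be a smooth closed curve parametrized by arc length. Call it \emph{$s$-regular} if $g(-t)=\overline{g(t)}$, $|g''|\leq1/s$, and any two points at distance at least $s$ along the curve are at Euclidean distance at least $s/2$.

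By Taylor's formula, points $p,p'$ at distance $x\leq s$ along such a curve satisfy
\begin{equation}\label{eq:chord}
	|p'-p|\geq x-\frac{x^2}{2s}\geq\frac x2, \qquad |\langle p'-p,n(p)\rangle|\leq\frac{x^2}{2s},
\end{equation}
where $n$ is a unit normal. So the curve is simple, and it is $s'$-regular for all $s'\leq s$. Moreover $|\langle p'-p,n(p)\rangle|\leq2|p'-p|^2/s$ for all pairs of its points. It follows that $p$ is the unique point of the curve nearest to $p+tn(p)$ when $|t|<s/4$. We orient $n$ inwards and take the signed distance to the curve to be positive inside. In the open tube of radius $s/4$ the signed distance is smooth, its Hessian has norm at most $2/s$, and the Jacobian of $(p,t)\mapsto p+tn(p)$ is at least $1/2$.

\begin{lem}\label{lem:4}
Let $g$ be $s$-regular, $0<s'\leq s/1000$ and $0<a\leq1/100$. There is a closed curve $\tilde g$ with the same parameter domain such that
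\begin{itemize}
\item[(i)] $\tilde g$ is $s'$-regular after reparametrization by arc length;
\item[(ii)] $|\tilde g-g|\leq8a^2s'$, and the two signed distances differ everywhere by at most $24a^2s'$;
\item[(iii)] on a parameter interval of length $\lambda\geq s$, the length of $\tilde g$ is at least $(1+a^2/15)\lambda$.
\end{itemize}
\end{lem}

\begin{proof}
The length of $g$ is at least $2\pi s$, so it is an integer multiple of $2\pi\mu$ for some $\mu\in[4as',8as']$. Put
\[
	\nu(t)=\frac{i}{2\mu}\big(g(t+\mu)-g(t-\mu)\big), \qquad \tilde g(t)=g(t)+a\mu\cos(t/\mu)\,\nu(t).
\]
Then $\tilde g(-t)=\overline{\tilde g(t)}$. Since $\nu$ is an average of $ig'$, we have $|\nu|\leq1$, $|\nu-ig'|\leq\mu/s$, $|\nu'|\leq1/s$ and $|\nu''|\leq1/(\mu s)$. Hence $|\tilde g-g|\leq b:=8a^2s'$ and
\begin{equation}\label{eq:der}
	\big|\tilde g'-(1-ia\sin(t/\mu))g'\big|\leq\frac{2a\mu}{s}\leq\frac{a^2}{60}, \qquad |\tilde g''|\leq\frac a\mu+\frac{1+3a}{s}\leq\frac1{2s'}.
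\end{equation}
Thus $0.9\leq|\tilde g'|\leq1.1$, and the curvature of $\tilde g$ is at most $1/s'$. Points at distance at least $s'$ along $\tilde g$ come from points at distance at least $s'/1.1$ along $g$. By \eqref{eq:chord} and $s$-regularity, the latter are at least $0.9s'$ apart. As $0.9s'-2b\geq s'/2$, we get (i).

The unsigned distances to the two curves differ by at most $b$. A point at distance more than $b$ from $g$ has the same winding number for both curves, so the signs agree there. At any other point the signed distances have absolute values at most $b$ and $2b$. This gives (ii).

Finally, \eqref{eq:der} gives $|\tilde g'|\geq1+\frac13a^2\sin^2(t/\mu)-\frac1{60}a^2$. The mean of $\sin^2(t/\mu)$ over an interval of length at least $2\mu$ is at least $1/4$, and (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
If $\omega\equiv0$, take $v\equiv1$. Otherwise $\omega>0$ on $(0,\infty)$. Let $\kappa\in(0,1/100]$ be a universal constant, to be fixed in Step 3. In this proof $C$ denotes universal constants that do not depend on $\kappa$.

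\medskip\noindent\emph{Step 1. The curves.} For $k\geq0$ put
\[
	\ell_k=10^{-6k}, \qquad a_k=\kappa\sqrt{\omega(\ell_k)}, \qquad s_k=\ell_k/a_k.
\]
By concavity $a_k\leq1000a_{k+1}$, so $s_{k+1}\leq s_k/1000$. Let $m$ be the first index with $s_m\leq1$. Let $\Gamma_m$ be the unit circle, which is $1$-regular. For $k\geq m$, obtain $\Gamma_{k+1}$ from $\Gamma_k$ by Lemma \ref{lem:4} with $(s,s',a)=(s_k,s_{k+1},a_{k+1})$.

Let $\delta_k$ be the signed distance to $\Gamma_k$ and let $\psi_k=\delta_{k+1}-\delta_k$. Then $|\psi_k|\leq24a_{k+1}^2s_{k+1}$. Therefore $\delta_k$ converges uniformly to a $1$-Lipschitz function $\delta$, and
\begin{equation}\label{eq:tail}
	|\delta-\delta_k|\leq s_{k+1}/400.
\end{equation}
Put $\Gamma=\{\delta=0\}$. Each point of $\Gamma$ is within $s_{k+1}$ of $\Gamma_k$, hence within $s_k$ of a point where $\delta_k=s_k/5$. So $\Gamma$ lies in the closure of $\{\delta>0\}$.

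\medskip\noindent\emph{Step 2. Gluing the distance functions.} Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac1{20},\frac1{20}]$ and vanishes outside $(-\frac1{10},\frac1{10})$. Define the continuous function
\[
	f=\delta_m+\sum_{k\geq m}\chi_k\psi_k, \qquad \chi_k=\chi(\delta_k/s_{k+1}).
\]
It is invariant under complex conjugation. The complement of $\Gamma$ is covered by the open sets
\[
	Z=\{|\delta|>s_{m+1}/8\}, \qquad Z_k=\{s_{k+2}/8<|\delta|<s_{k+1}/7\}, \quad k\geq m.
\]
By \eqref{eq:tail} all $\chi_j$ vanish on $Z$, so $f(x)=1-|x|$ there. Note that $0\in Z$. On $Z_k$, again by \eqref{eq:tail}, we have $\chi_j=1$ for $j<k$ and $\chi_j=0$ for $j>k$. Thus
\[
	f=(1-\chi_k)\delta_k+\chi_k\delta_{k+1} \qquad\text{on } Z_k.
\]
On this set $|\delta_{k+1}-\delta|\leq|\delta|/50$, and $|\delta_k-\delta|\leq|\delta_k|/20$ wherever $\chi_k\neq1$. On $Z$ we have $|\delta_m-\delta|\leq|\delta|/50$. Consequently
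\begin{equation}\label{eq:comp}
	1/2\leq f/\delta\leq2 \quad\text{off }\Gamma.
\end{equation}
On $\Gamma$ all $\chi_k$ equal $1$, so $f=0$ there.

Let $q=|\nabla f|^2-1$, extended by $0$ to $\Gamma\cup\{0\}$. It vanishes on $Z$. We claim that
\begin{equation}\label{eq:q}
	|q|\leq C\kappa^2\omega(\ell_{k+1}), \qquad |\nabla q|\leq C\kappa^2\,\frac{\omega(\ell_{k+1})}{\ell_{k+1}} \qquad\text{on } Z_k.
\end{equation}
Write $a=a_{k+1}$ and $s=s_{k+1}$. On the disc of radius $s/20$ about a point of $Z_k$ we have $|\delta_k|,|\delta_{k+1}|<s/4$. So both functions are smooth there, with Hessians of norm at most $2/s$. Since $|\psi_k|\leq24a^2s$, Taylor's formula with step $as$ gives $|\nabla\psi_k|\leq50a$ on $Z_k$. Now $\nabla f=V+Y$, where
\[
	V=(1-\chi_k)\nabla\delta_k+\chi_k\nabla\delta_{k+1}, \qquad Y=\psi_k\nabla\chi_k.
\]
We have $|\nabla\chi_k|\leq C/s$ and $\|\nabla^2\chi_k\|\leq C/s^2$. Hence $|V|\leq1$, $\|\nabla V\|\leq C/s$, $|Y|\leq Ca^2$ and $\|\nabla Y\|\leq Ca/s$. Because $\nabla\delta_k$ and $\nabla\delta_{k+1}$ are both unit vectors, $q$ has no term of order $a$:
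\[
	q=-\chi_k(1-\chi_k)|\nabla\psi_k|^2+2\langle V,Y\rangle+|Y|^2.
\]
It follows that $|q|\leq Ca^2$ and $|\nabla q|\leq Ca/s=Ca^2/\ell_{k+1}$, which is \eqref{eq:q}.

\medskip\noindent\emph{Step 3. The speed.} Since $\omega(\ell_k)\to0$, \eqref{eq:q} shows that $q$ is continuous on $\R^2$. Let $|x-y|=t>0$ and $\theta=C\kappa^2\omega(t)$, with $C$ as in \eqref{eq:q}. A point where $|q|>\theta$ lies in some $Z_k$ with $\ell_{k+1}>t$, so $|\nabla q|\leq\theta/t$ at that point. Following $q$ along the segment $[x,y]$, we get $|q(x)-q(y)|\leq3\theta$. Also $|q|\leq C\kappa^2$ everywhere. We can therefore fix a universal $\kappa$ for which $v=(1+q)^{-1/2}$ satisfies
\[
	1/2\leq v\leq2, \qquad v(x)\leq\big(1+\omega(|x-y|)\big)v(y).
\]

We claim that for the planar field $v(x)B$ the distance $\rho(0,\cdot)$ equals $u:=1-f$. Off $\Gamma\cup\{0\}$ the function $u$ is smooth with $|\nabla u|=1/v$, and near the origin $u(x)=|x|$ and $v=1$. So along a curve avoiding $\Gamma$, the increment of $u$ is at most the $\rho$-length. Between the first and the last visit of a curve to $\Gamma$, the increment is zero. Hence $u\leq\rho(0,\cdot)$.

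Conversely, follow the vector field $-\nabla u/|\nabla u|^2$ from a point $x\notin\Gamma\cup\{0\}$. The trajectory has unit $\rho$-speed, and $u$ decreases along it at unit rate. As $u$ is bounded below, the trajectory converges in finite time to a point $y\in\Gamma\cup\{0\}$, and $\rho(y,x)\leq u(x)-u(y)$. If $u(x)<1$, then $y=0$. Thus $\rho(0,\cdot)\leq u$ on $\{u<1\}=\{\delta>0\}$. By continuity this holds on $\Gamma$, and then everywhere by the triangle inequality. The claim follows.

In $\R^d$ we use the speed $v\circ P$, where $P(x)=(x_1,|(x_2,\ldots,x_d)|)$. The map $P$ is $1$-Lipschitz. So we obtain an $(\omega,2)$-field, and $P$ does not increase the $\rho$-length of curves. By the symmetry of $v$, each plane containing the first coordinate axis carries a copy of the planar metric. Hence $\rho(0,x)=u(P(x))$, and in particular $A_1=\{\delta\circ P\geq0\}$.

\medskip\noindent\emph{Step 4. The shell.} Let $J_m=\{e^{it}:\pi/4\leq t\leq3\pi/4\}$, and let $J_k\subset\Gamma_k$ be the arc that corresponds to $J_m$ under the successive corrugations. By Lemma \ref{lem:4}, $J_k$ lies within $10^{-3}$ of $J_m$, and its length $\lambda_k$ satisfies
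\[
	\lambda_k\geq\prod_{j=m+1}^k\Big(1+\frac{a_j^2}{15}\Big)\geq\exp\Big(\frac1{16}\sum_{j=m+1}^ka_j^2\Big).
\]
Given $0<\e\leq1$, let $k\geq m$ be the first index with $s_{k+1}\leq\e$. Then $\Gamma_k$ is $\e$-regular and $\ell_{k+1}\leq\e$. For $j<m$ we have $a_j<\ell_j$, so $\sum_{j\leq m}a_j^2\leq3$. Therefore
\[
	I(\e,1)\leq\log(10^6)\sum_{j=0}^k\omega(\ell_j)\leq\frac{\log(10^6)}{\kappa^2}\Big(3+\sum_{j=m+1}^ka_j^2\Big).
\]
This gives $\lambda_k\geq\frac12e^{cI(\e,1)}$ with $c=\kappa^2/(16\log10^6)$.

The planar set $T_0=\{p-tn(p):\ p\in J_k,\ \e/8<t<\e/4\}$ has area at least $\e\lambda_k/16$, and its points have second coordinate at least $0.4$. So $T=P^{-1}(T_0)$ satisfies
\begin{equation}\label{eq:T}
	|T|\geq c_d\,\e\,e^{cI(\e,1)}.
\end{equation}
By \eqref{eq:tail} we have $-\e/2<\delta<0$ on $T_0$. By \eqref{eq:comp} this gives $T\subset A_{1+\e}\setminus A_1$, and the first assertion is proved.

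Let $x\in T$ with $P(x)=p-tn(p)$. Take the point $y$ in the same half-plane bounded by the axis with $P(y)=p+\frac\e5n(p)$. Then $\delta(P(y))\geq\e/8$, so
\[
	y+\tfrac\e8B\subset A_1\cap(x+\e B).
\]
In particular $T\subset(A_1+\e B)\setminus A_1$. Since $T\subset2B$, \eqref{eq:T} shows that $\gamma_d^+(\partial A_1)=\infty$ when $I(0,1)=\infty$. Finally, we have the standard bound $|(A_1-z)\setminus A_1|\leq|z|\operatorname{Per}(A_1)$. Integrating it over $z\in\e B$ gives $|T|\cdot|\frac\e8B|\leq\e\operatorname{Per}(A_1)\,|\e B|$. Hence $\operatorname{Per}(A_1)\geq8^{-d}|T|/\e$, and the right hand side is unbounded as $\e\to0^+$ when $I(0,1)=\infty$.
\end{proof}

We turn to the upper bound. It needs a comparison principle for a fixed convex body $K$ with $R^{-1}B\subset K\subset RB$. Write $S_{h,K}(E)=(E+hK)\setminus E$. Part (a) below is a local form of \eqref{eq:nayar}. Part (b) says that a set squeezed between two nearby parallel sets has nearly as much surface as the outer one.

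\begin{lem}\label{lem:5}
Let $X,F,U,W$ be compact sets, let $s,h>0$ and let $E=X+sK$.
\begin{itemize}
\item[(a)] If $W\supset U+2R(s+h)B$, then $|S_{h,K}(E)\cap U|\leq\big((1+h/s)^d-1\big)\,|E\cap W|$.
\item[(b)] Let $0<s'\leq s$, $0<\eta\leq h$ and $W\supset U+2R(s+h-s')B$. If $(X+s'K)\cap W\subset F$ and $F\cap W\subset E$, then
\[
	\frac{|S_{h,K}(E)\cap U|}{h}\leq\Big(\frac{s+h}{s'}\Big)^{d-1}\,\frac{|S_{\eta,K}(F)\cap W|}{\eta}.
\]
\end{itemize}
\end{lem}

\begin{proof}
Suppose first that $X$ is finite. In this case we only need the assumptions on $W$ with $R$ in place of $2R$. Order $X$, and let $\pi(x)$ be the first $a\in X$ that minimizes $\|x-a\|_K$. If $\pi(x)=a$ and $y\in[a,x]$, then for $b\in X$
\[
	\|y-b\|_K\geq\|x-b\|_K-\|x-y\|_K\geq\|x-a\|_K-\|x-y\|_K=\|y-a\|_K.
\]
The second inequality is strict when $b$ precedes $a$. So the cell $\pi^{-1}(a)$ is star-shaped about $a$. In this cell use polar coordinates $x=a+\lambda\xi$ with $\xi\in\partial K$. The volume element is $\lambda^{d-1}\dd\lambda$ times a measure on $\partial K$, and $x\in X+tK$ exactly when $\lambda\leq t$. It suffices to compare the two sides on the part of each ray that lies in its cell.

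Take such a part that meets $S_{h,K}(E)\cap U$, and let $s+m$ be the supremum of $\lambda$ on the intersection. Then $0<m\leq h$, the interval $(0,s+m)$ lies in the cell, and the ray contributes at most $\int_s^{s+m}\lambda^{d-1}\dd\lambda$ to $|S_{h,K}(E)\cap U|$. In case (a) the interval $(0,s]$ lies in $E\cap W$ and contributes $s^d/d$, which gives the inequality.

In case (b) the interval $[s',s+m)$ lies in $W$. Its left endpoint is in $F$, while $(s,s+m)$ misses $F$. Let $\lambda_0$ be the last point of $F$ in $[s',s]$. Then the interval $(\lambda_0,\lambda_0+\min(\eta,m))$ lies in the cell and in $S_{\eta,K}(F)\cap W$. It contributes at least $(s')^{d-1}m\eta/h$, whereas $\int_s^{s+m}\lambda^{d-1}\dd\lambda\leq m(s+h)^{d-1}$. This gives (b).

For general $X$ and small $\beta>0$, take a finite $X'$ with $X'\subset X\subset X'+\beta K$. Apply the finite case to $E'=X'+(s+\beta)K$. We have $E\subset E'\subset E+\beta K$ and $S_{h,K}(E')\supset(E+hK)\setminus(E+\beta K)$. Since $E+\beta K$ decreases to $E$ as $\beta\to0^+$, both inequalities pass to the limit.
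\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Here $C$ denotes constants depending only on $d$ and $R$. Cutting and concatenating curves shows that $(A_t)_s=A_{t+s}$.

We shall freeze the field as follows. If $X$ is compact and $\omega(|x-z|+Rt)\leq w\leq1$, then
\begin{equation}\label{eq:freeze}
	x\in X+(1-w)tK(z)\quad\Longrightarrow\quad x\in X_t\quad\Longrightarrow\quad x\in X+(1+w)tK(z).
\end{equation}
Indeed, for $y\in x+RtB$ the gauges of $K(y)$ and $K(z)$ agree up to a factor $1+w$. For the first implication use a segment. For the second use almost minimizing curves, whose Euclidean length is at most $Rt+o(1)$, together with the continuity of $\omega$ and the triangle inequality for $\|\cdot\|_{K(z)}$.

\medskip\noindent\emph{Step 1. A family of cubes.} Let $L\geq L_0:=40R\sqrt d$ and $N\geq300$. Let $s_0$ be the largest number in $(0,r]$ with $\omega(Ls_0)\leq1/100$. On $(s_0,r]$ we have $\omega\geq1/(100L)$, so
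\begin{equation}\label{eq:coarse}
	r/t\leq e^{100LI(t,r)}, \qquad s_0\leq t\leq r.
\end{equation}
Assume for now that $N\e\leq s_0$. Define
\[
	w_j=\omega(Ls_j), \qquad \tau_j=w_j+\e/s_j, \qquad s_{j+1}=\tfrac12(1-\tau_j)s_j,
\]
and stop at the first index $n$ with $s_n\leq N\e$. By induction, $s_j\geq N\e/3$ and $\tau_j\leq1/50$ for $j\leq n$. We have $w_j\leq L\omega(s_j)\leq2LI(s_j/2,s_j)$, and the intervals $(s_j/2,s_j)$ are disjoint. Hence
\begin{equation}\label{eq:sum}
	\sum_{j=0}^n\tau_j\leq2LI(\e,s_0)+\frac6N.
\end{equation}

Cubes of generation $j$ will be closed, with side $Ls_j/\sqrt d$. Those of generation $0$ are concentric with the cells of a cubic grid of side $Ls_0/\sqrt d+8Rs_0$. The children of a cube of generation $j$ are obtained by splitting it into $2^d$ equal subcubes and shrinking each about its centre by the factor $1-\tau_j$. The union $G$ of generation $n$ is a periodic set of density $(1+8R\sqrt d/L)^{-d}\prod_{j<n}(1-\tau_j)^d$. Averaging over translations, we may position the grid so that
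\begin{equation}\label{eq:grid}
	|A_{r+\e}\setminus A_r|\leq\exp\Big(\frac CL+C\sum_{j<n}\tau_j\Big)\,|(A_{r+\e}\setminus A_r)\cap G|.
\end{equation}

Put $h_j=\e$ for $j<n$ and $h_n=\e+4w_ns_n$. For a cube $Q$ of generation $j$ with centre $z$, define
\[
	K_Q=K(z), \qquad E_Q=A_{r-s_j}+(1-2w_j)s_jK_Q, \qquad p(Q)=\frac{|S_{h_j,K_Q}(E_Q)\cap Q|}{h_j}.
\]
Let $\widehat Q=Q+4Rs_jB$. Since $Ls_j/2+6Rs_j\leq Ls_j$, we may use \eqref{eq:freeze} with $w=w_j$ for all $x\in\widehat Q$ and $t\leq2s_j$. In particular $E_Q\cap\widehat Q\subset A_r$.

\medskip\noindent\emph{Step 2. The last and the first generation.} Let $Q$ be of generation $n$. We have $(1+w_n)(s_n+\e)\leq(1-2w_n)s_n+h_n$, so \eqref{eq:freeze} gives $A_{r+\e}\cap Q\subset E_Q+h_nK_Q$. Therefore
\begin{equation}\label{eq:last}
	|(A_{r+\e}\setminus A_r)\cap G|\leq h_n\sum_{Q\text{ of generation }n}p(Q).
\end{equation}
In generation $0$ the sets $\widehat Q$ have disjoint interiors, and $h_0\leq4\tau_0s_0$. Lemma \ref{lem:5}(a) with $U=Q$ and $W=\widehat Q$ yields
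\begin{equation}\label{eq:first}
	\sum_{Q\text{ of generation }0}p(Q)\leq\frac1{h_0}\bigg(\Big(1+\frac{h_0}{(1-2w_0)s_0}\Big)^d-1\bigg)|A_r|\leq\frac d{s_0}\,e^{C\tau_0}|A_r|.
\end{equation}

\medskip\noindent\emph{Step 3. From children to parents.} Let $Q$ be of generation $j<n$. We show that
\begin{equation}\label{eq:step}
	\sum_{Q'\text{ child of }Q}p(Q')\leq e^{11d\tau_j}\,p(Q).
\end{equation}
Fix a child $Q'$, and let $W$ be the subcube of $Q$ from which it was shrunk. Write $w=w_j$, $\tau=\tau_j$, $X=A_{r-s_{j+1}}$ and
\[
	\sigma=(1-2w_{j+1})s_{j+1}, \qquad \sigma'=s_{j+1}-3ws_j.
\]
Then $E_{Q'}=X+\sigma K_{Q'}$ and $0.46s_j\leq\sigma'\leq\sigma$. Each of $K_Q,K_{Q'}$ is contained in $1+w$ times the other. We check that
\begin{equation}\label{eq:squeeze}
	(X+\sigma'K_{Q'})\cap W\subset E_Q, \qquad E_Q\cap W\subset E_{Q'}.
\end{equation}

Let $x\in W$ and $x\in y+\sigma'K_{Q'}$ with $y\in X$. Then $y\in\widehat Q$, and \eqref{eq:freeze} gives $y\in A_{r-s_j}+(1+w)(s_j-s_{j+1})K_Q$. Hence $x\in A_{r-s_j}+(1+w)(1-3w)s_jK_Q\subset E_Q$.

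Next let $x=a+(1-2w)s_j\xi\in W$ with $a\in A_{r-s_j}$ and $\xi\in K_Q$. Put $y=a+(1-w)(s_j-s_{j+1})\xi$. Then $x-y=b\xi$, where
\[
	0\leq b=(1-w)s_{j+1}-ws_j\leq(1-3w)s_{j+1}.
\]
So $y\in\widehat Q$, and $y\in X$ by \eqref{eq:freeze}. Since $(1+w)b\leq\sigma$, we get $x\in E_{Q'}$. This proves \eqref{eq:squeeze}.

We have $\sigma+h_{j+1}-\sigma'\leq5ws_j+\e\leq5\tau s_j$. The distance from $Q'$ to $\partial W$ is $\tau Ls_j/(4\sqrt d)\geq10R\tau s_j$. So Lemma \ref{lem:5}(b) applies with the body $K_{Q'}$, the radii $\sigma,\sigma'$, and
\[
	F=E_Q, \qquad U=Q', \qquad h=h_{j+1}, \qquad \eta=\e/(1+w).
\]
As $\eta K_{Q'}\subset\e K_Q$, it gives
\[
	p(Q')\leq(1+11\tau)^{d-1}(1+w)\,\frac{|S_{\e,K_Q}(E_Q)\cap W|}{\e}.
\]
The $2^d$ subcubes $W$ tile $Q$, so summing over the children proves \eqref{eq:step}.

\medskip\noindent\emph{Step 4. Conclusion.} Combine \eqref{eq:grid}, \eqref{eq:last}, \eqref{eq:step} and \eqref{eq:first}. Then use \eqref{eq:sum}, and \eqref{eq:coarse} with $t=s_0$. For $N\e\leq s_0$ we obtain
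\begin{equation}\label{eq:main}
	\frac{|A_{r+\e}\setminus A_r|}{\e}\leq\big(1+4N\omega(LN\e)\big)\,\frac dr\,\exp\Big(\frac CL+\frac CN+CLI(\e,r)\Big)\,|A_r|.
\end{equation}
To get \eqref{eq:sharp}, let $\e\to0^+$, then $N\to\infty$, and take $L=L_0+I^{-1/2}$. If $I=0$, let $L\to\infty$ instead.

To get \eqref{eq:upper}, take $L=L_0$ and $N=300$. If $300\e\leq s_0$, it follows from \eqref{eq:main}, since then $\omega(LN\e)\leq1/100$. Otherwise \eqref{eq:coarse} with $t=\min(300\e,r)$ gives $r/\e\leq300e^{CI(\e,r)}$. In this case it suffices to note that, by Lemma \ref{lem:5}(a),
\[
	|A_{r+\e}|\leq|A+2RrB|\leq(2R^2)^d\,|A+R^{-1}rB|\leq(2R^2)^d\,|A_r|. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:3}]
If (a) fails, then Theorem \ref{thm:1} applied to $\min(\omega,1)$ shows that (b), (c) and (d) all fail.

Assume (a). Then (b) follows from Theorem \ref{thm:2}. Since $A_1+\e B\subset A_{1+R\e}$, the functions $(1-\operatorname{dist}(\cdot,A_1)/\e)_+$ have gradients bounded in $L^1$ as $\e\to0^+$. They converge in $L^1$ to the indicator of $A_1$, which gives (d).

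For (c) we truncate $A$, as in \cite{J20,N21}. Let $\e\leq1$, $n\geq1$ and $A'=A\cap(n+2R)B$. Then $(A_{1+\e}\setminus A_1)\cap nB\subset A'_{1+\e}\setminus A'_1$ and $A'_1\subset(n+3R)B$. By \eqref{eq:upper},
\[
	\gamma_d(A_{1+\e}\setminus A_1)\leq C\e\,e^{CI(0,1)}\sum_{n\geq1}e^{-(n-1)^2/2}(n+3R)^d.
\]
This bound depends neither on $A$ nor on the field. Using $A_1+\e B\subset A_{1+R\e}$ once more, we obtain (c).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCLM09} G. Barles, P. Cardaliaguet, O. Ley, A. Monteillet, Uniqueness results for nonlocal Hamilton--Jacobi equations, J. Funct. Anal. 257 (2009); arXiv:0803.2480.

\bibitem{CC12} P. Cannarsa, P. Cardaliaguet, Regularity results for eikonal-type equations with nonsmooth coefficients, NoDEA 19 (2012); arXiv:1103.4454.

\bibitem{CLM11} P. Cardaliaguet, O. Ley, A. Monteillet, Viscosity solutions for a polymer crystal growth model, Indiana Univ. Math. J. 60 (2011).

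\bibitem{CJ13} X. Chen, H. Jiang, Regularity of expanding front and its application to solidification/melting in undercooled liquid/superheated solid, Interfaces Free Bound. 15 (2013), 281--322.

\bibitem{FM14} M. Fradelizi, A. Marsiglietti, On the analogue of the concavity of entropy power in the Brunn--Minkowski theory, Adv. in Appl. Math. 57 (2014), 1--20.

\bibitem{J20} V. Jog, Reverse Euclidean and Gaussian isoperimetric inequalities for parallel sets with applications, arXiv:2006.09568.

\bibitem{J90} P. W. Jones, Rectifiable sets and the traveling salesman problem, Invent. Math. 102 (1990), 1--15.

\bibitem{K51} M. Kneser, \"Uber den Rand von Parallelk\"orpern, Math. Nachr. 5 (1951), 241--251.

\bibitem{K55} N. H. Kuiper, On $C^1$-isometric imbeddings I, II, Indag. Math. 17 (1955).

\bibitem{N54} J. Nash, $C^1$ isometric imbeddings, Ann. of Math. 60 (1954), 383--396.

\bibitem{N21} P. Nayar, Reverse isoperimetric inequalities for parallel sets, arXiv:2102.03680.

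\bibitem{S76} L. L. Stach\'o, On the volume function of parallel sets, Acta Sci. Math. (Szeged) 38 (1976), 365--374.

\end{thebibliography}

\end{document}
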